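\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\word}{\operatorname{word}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Gc}{\Gamma^{\mathrm{cont}}}
\renewcommand{\d}{\mathrm{d}}

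\begin{document}

\title[The Convexification Gap in Switching Point Optimization]
{Sharp Rates for the Convexification Gap in Parabolic Switching Point Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49M20, 90C26, 49J20, 68R15}
\keywords{Switching point optimization, convex hull, dual bounds, rounding, Sturmian sequences}

\begin{abstract}
We determine the quality of the dual bound obtained by convexifying the feasible set of a linear-quadratic parabolic switching point problem with $n$ switching points. If the sources are activated in a periodic order, and in particular for a single on/off source, the worst-case gap has the exact order $n^{-4/3}$, whereas that of the usual continuous relaxation has the order $n^{-1}$. No order of activation yields a better rate, and the gain is easily lost. For Sturmian sequences of almost every slope and for the Thue--Morse sequence, the gap is $n^{-1-o(1)}$. Random defects in a periodic sequence produce every exponent between $1$ and $4/3$. All lower bounds hold in every open set of desired states. The upper bounds rest on a rounding scheme which uses the adjoint state, and the lower bounds on weighted alignments of the sequence of sources with itself.
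\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the error made by convexifying a switching point optimization problem. We consider the state equation
\begin{equation}\label{eq:state}
 y'(t)+Ay(t)=\sum_{i=1}^{n-1}\chi_{[\tau_i,\tau_{i+1})}(t)\,\psi_i,\quad t\in(0,T),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space $H$, together with the tracking problem
\begin{equation}\tag{P}\label{eq:P}
 \left\{\quad
 \begin{aligned}
  \min\quad&\tfrac12\|y-y_d\|_{L^2(0,T;H)}^2\\
  \text{s.t.}\quad&y\text{ solves \eqref{eq:state}},\quad 0\le\tau_1\le\ldots\le\tau_n\le T.
 \end{aligned}\right.
\end{equation}
The form functions describe $N$ pulses, taken from finitely many sources $\phi_1,\ldots,\phi_M$ in a prescribed order and separated by off-phases. Thus
\begin{equation}\label{eq:psi}
 n=2N,\qquad \psi_{2i-1}=\phi_{x_i},\qquad \psi_{2i}=0,
\end{equation}
with a fixed \emph{mode sequence} $x=x_1x_2\cdots$ over the alphabet $\{1,\ldots,M\}$.

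Buchheim, Meyer, and Musalatov \cite{BMM26} describe the closed convex hull of the feasible switching functions by an extended formulation, and they propose to use it for computing dual bounds. The accuracy of these bounds is not estimated there. Moreover, the formulation is the same for all choices of the form functions. We ask \emph{how large the gap between \eqref{eq:P} and its convexification can be, and whether this depends on the order of the form functions.}

\begin{remark}\label{rem:examples}
For $M=1$, we obtain the on/off process of \cite[Remark~1.1]{BMM26}. For $M=2$, a natural family of mode sequences is
\begin{equation}\label{eq:sturm}
 x_i=1+\lfloor i\alpha+\varrho\rfloor-\lfloor (i-1)\alpha+\varrho\rfloor,\qquad \alpha\in(0,1),\ \varrho\in\R .
\end{equation}
It uses the second source with frequency $\alpha$ and as evenly as possible. For $\varrho=1/2$, it is the output of sum-up rounding for the constant weights $(1-\alpha,\alpha)$. The sequence is periodic if $\alpha$ is rational, and it is called Sturmian otherwise.
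\end{remark}

The following table lists the worst-case gaps that we obtain. The supremum is taken over an arbitrary nonempty, bounded, open set of desired states in $L^2(0,T;H)$. The last column refers to the continuous relaxation, which admits all convex combinations of $0,\phi_1,\ldots,\phi_M$ at each time.
\begin{center}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
mode sequence & Theorem & convex hull & continuous\\
\hline
periodic, e.g., on/off & \ref{thm:periodic} & $N^{-4/3}$ & $N^{-1}$\\
alternating, about $N^\theta$ random defects & \ref{thm:random} & $N^{-4/3}+N^{\theta-2}$ & $N^{-1}$\\
Sturmian (a.e.\ $\alpha$), Thue--Morse & \ref{thm:hier} & $N^{-1-o(1)}$ & $N^{-1}$\\
\hline
\end{tabular}
\medskip
\end{center}
No mode sequence has a better rate than $N^{-4/3}$. Within the family \eqref{eq:sturm}, the exponent is $4/3$ for every rational $\alpha$, but $1$ for almost every $\alpha$ and for every algebraic irrational $\alpha$. These are statements on the worst case, and also on Baire-generic desired states. For a particular $y_d$, the gap may be much smaller.

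The exponent $4/3$ arises from a balance of two errors. Given $k$ additional pulses, a point of the convex hull can be rounded with an objective error of order $k^{-2}$. These pulses can be saved elsewhere at a price of order $N^{-2}$ each, which suggests $k\approx N^{2/3}$. To use a saved pulse at another time, however, all pulses in between have to be moved along the mode sequence. This is where its structure enters.

We next relate these results to the literature. First-order error estimates for rounding the continuous relaxation are due to Sager, Bock, and Diehl \cite{SBD12}; for evolution equations, see \cite{HS13,MK20}. Sager and Zeile \cite{SZ21} prove tight bounds on the integrated rounding error when the number of switchings is limited. Applied to \eqref{eq:P}, this line of argument bounds the gap by $O(N^{-1})$. It cannot give more even for points of the convex hull, see Remark~\ref{rem:hausdorff}. Convex hulls of switching constraints in function space are studied in \cite{BGM24,Buc24} and used for branch-and-bound in \cite{BGM25}. A numerical example in \cite{BGM24} shows that they can improve the dual bound considerably. We are not aware of an earlier proof that they improve its order, nor of any result on the role of the mode sequence.

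Several of our tools have predecessors. Duality gaps were bounded by the Shapley--Folkman lemma in \cite{AE76}, and the sequential selection of vertices in Lemma~\ref{lem:splice} is the technique of B\'ar\'any and Grinberg \cite{BG81}. A competition between the number of jumps and a squared negative norm is familiar from models of microstructure \cite{Mul93}. Alignments of a word with itself underlie synchronization strings \cite{HS17} and the self-edit distance of Cassis, Kociumaka, and Wellnitz \cite{CKW23}. Our counting argument for random sequences uses the observation, see \cite{CKW23}, that a cheap alignment of this kind makes a word compressible. Edit distances for irrational rotations are investigated by Best and Peres \cite{BP26}. The problem arising here is a different one, since we have to design position-dependent deletion costs under a budget on the sum of their square roots.

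Section~\ref{sec:setting} fixes the setting and collects the facts on the state equation that we need. Section~\ref{sec:upper} develops the rounding scheme. In Section~\ref{sec:lower}, we reduce lower bounds to a combinatorial problem. It is solved for periodic and randomly perturbed sequences in Section~\ref{sec:periodic}, and for a class containing the Sturmian and Thue--Morse examples in Section~\ref{sec:hier}. The appendix verifies that these examples belong to the class and extends the upper bounds to a semilinear equation.

\section{Notation, Standing Assumptions, and Definition of the Gap}\label{sec:setting}

We write $\N=\{1,2,\ldots\}$ and $\YY:=L^2(0,T;H)$. Scalar products are denoted by $(\cdot,\cdot)$. For $v\in L^2(0,T;\R^M)$, we set
\[
 (\II v)(t):=\int_0^t v(s)\,\d s,\qquad \|v\|_\star:=\max_{t\in[0,T]}|(\II v)(t)| .
\]
The space $H^1_T:=\{q\in H^1(0,T;\R^M):q(T)=0\}$ carries the norm $\|q'\|_{L^2}$. For finite words, $\omega\preceq\omega'$ means that $\omega$ is a not necessarily contiguous subsequence of $\omega'$, and $\omega^P$ is the concatenation of $P$ copies of $\omega$.

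\begin{assumption}[Operator]
$H$ is a real Hilbert space, and $-A$ generates an analytic $C_0$-semigroup on $H$.
\end{assumption}

\begin{assumption}[Sources]\label{assu:sources}
The sources $\phi_1,\ldots,\phi_M\in H$ are linearly independent, and each of the letters $1,\ldots,M$ occurs infinitely often in $x$.
\end{assumption}

The heat equation of \cite[Section~5]{BMM26} is covered with $H=L^2(\Omega)$. After subtracting the uncontrolled state from $y_d$, we may assume $y_0=0$.

Let $e_0:=0$, let $e_1,\ldots,e_M$ be the unit vectors of $\R^M$, and let $\VV$ be the set of measurable functions on $(0,T)$ with values in $\conv\{e_0,\ldots,e_M\}$. This simplex has diameter at most $2$. For $v\in\VV$, we put $v_0:=1-\sum_{a=1}^M v_a$. A \emph{step control} is a function with values in $\{e_0,\ldots,e_M\}$ and finitely many jumps. Its \emph{pulses} are the maximal intervals of positive length on which it equals some $e_a$ with $a\ge1$. Their letters $a$, listed chronologically, form $\word(u)$. We define
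\[
 \UU(\omega):=\{u\text{ step control}:\word(u)\preceq\omega\},\qquad \UU_N:=\UU(x_1\cdots x_N).
\]
Since switching points may coincide, $\UU_N$ consists exactly of the functions $\sum_{i=1}^N\chi_{[\tau_{2i-1},\tau_{2i})}e_{x_i}$ with $\tau$ feasible for \eqref{eq:P}.

Let $S:L^2(0,T;\R^M)\to\YY$ map $u$ to the solution of $y'+Ay=\sum_{a=1}^M u_a\phi_a$, $y(0)=0$, and set $j(u):=\frac12\|Su-y_d\|_\YY^2$. Then
\begin{equation}\label{eq:taylor}
 j(u)-j(\bar u)=(q,u-\bar u)+\tfrac12\|S(u-\bar u)\|_\YY^2,\qquad q:=S^*(S\bar u-y_d).
\end{equation}
The control depends linearly and continuously on the switching functions. Hence the convexified problem of \cite[Section~6]{BMM26} has the optimal value $\inf_{\conv\UU_N}j$.

\begin{definition}
Throughout, $\OO\subset\YY$ is an arbitrary nonempty, bounded, open set. We define
\begin{gather*}
 \gap_N(y_d):=\inf_{\UU_N}j-\inf_{\conv\UU_N}j,\\
 \Gamma_N:=\sup_{y_d\in\OO}\gap_N(y_d),\qquad
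 \Gc_N:=\sup_{y_d\in\OO}\Big(\inf_{\UU_N}j-\inf_{\VV}j\Big).
\end{gather*}
\end{definition}

Clearly, $0\le\Gamma_N\le\Gc_N$. Constants $c,C>0$ may depend on $T$, $A$, the sources, $x$, and $\OO$, but not on $N$. We write $a_N\asymp b_N$ if $c\,b_N\le a_N\le C\,b_N$ for all large $N$. The state equation enters our arguments only through the next lemma.

\begin{lemma}\label{lem:pde}
The operator $S^*$ is bounded from $\YY$ to $H^1_T$ and has a bounded right inverse $R:H^1_T\to\YY$. Moreover,
\begin{equation}\label{eq:normeq}
 c\,\|\II v\|_{L^2}\le\|Sv\|_\YY\le C\,\|v\|_\star\qquad\forall\,v\in L^2(0,T;\R^M).
\end{equation}
\end{lemma}

\begin{proof}
We have $(S^*g)_a=(p,\phi_a)_H$, where $-p'+A^*p=g$ and $p(T)=0$. Negative generators of analytic semigroups on Hilbert spaces have maximal $L^2$-regularity \cite{dS64}, so that $\|p'\|_\YY\le C\|g\|_\YY$. This is the first claim.

Since $D(A^*)$ is dense and the sources are independent, there are $\zeta_a\in D(A^*)$ with $(\zeta_a,\phi_b)_H=\delta_{ab}$. Set $Rq:=\sum_a(-q_a'\zeta_a+q_aA^*\zeta_a)$. The associated adjoint state is $\sum_aq_a\zeta_a$, whence $S^*Rq=q$.

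Integration by parts gives $(Sv,g)=-(\II v,(S^*g)')$. This implies the upper bound in \eqref{eq:normeq}. For the lower bound, insert $g=Rq$ with $q'=-\II v$.
\end{proof}

\section{Rounding in the Convex Hull}\label{sec:upper}

In view of \eqref{eq:taylor} and \eqref{eq:normeq}, we have to control $(q,u-\bar u)$ and the \emph{square} of $\|u-\bar u\|_\star$. Fix $q\in H^1_T$ and define
\[
 \mu(E):=\int_E(1+|q'|)\,\d t,\qquad \Lambda:=\mu([0,T]).
\]
Both the length of an interval $E$ and the oscillation of $q$ on it are at most $\mu(E)$.

We also fix a word $\omega$ containing all letters. After relabeling, $12\cdots M\preceq\omega$. A \emph{round} of a step control $u$ is a possibly empty interval $E$ with $\word(u|_E)\preceq\omega$. Thus $u\in\UU(\omega^P)$ if and only if $[0,T]$ can be divided into $P$ rounds. The \emph{modulation} of $v\in\VV$ on an interval $E$ takes the values $e_1,\ldots,e_M,e_0$ in this order, the value $e_a$ for the time $\int_Ev_a\,\d t$. It forms one round and has the same integral over $E$ as $v$.

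\begin{lemma}\label{lem:pwm}
For $v\in\VV$, an interval $E$, and $r\in\N$, there is a step control $u$ on $E$ with $r$ rounds such that
\[
 \|\chi_E(u-v)\|_\star\le 2\mu(E)/r,\qquad |(q,\chi_E(u-v))|\le 2\mu(E)^2/r .
\]
\end{lemma}

\begin{proof}
Divide $E$ into $r$ cells of equal $\mu$-measure and modulate $v$ on each of them. Then $u-v$ has mean zero on every cell, which gives the first estimate. It also allows us to subtract from $q$ one of its values on each cell. Hence every cell contributes at most $2(\mu(E)/r)^2$ to the scalar product.
\end{proof}

The next lemma is the only place where the convex hull is used. Its point is that modulation is required on just $M+2$ cells, however fine the grid is.

\begin{lemma}\label{lem:splice}
For $\bar u\in\conv\UU(\omega^P)$ and $k\in\N$, there is $u\in\UU(\omega^{P+k})$ with
\[
 \|u-\bar u\|_\star\le 2(M+3)\Lambda/k,\qquad |(q,u-\bar u)|\le 2(M+2)\Lambda^2/k^2 .
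\]
\end{lemma}

\begin{proof}
Write $\bar u=\sum_l\lambda_lu^l$ as a finite convex combination of elements of $\UU(\omega^P)$. Divide $[0,T]$ into consecutive cells $E_1,\ldots,E_k$ of $\mu$-measure $\Lambda/k$. Cutting the rounds of $u^l$ at the grid points divides $E_m$ into $n_{ml}\ge1$ rounds, with $\sum_mn_{ml}\le P+k$. Set
\[
 V_{ml}:=\Big(\int_{E_m}u^l\,\d t,\ \int_{E_m}q\cdot u^l\,\d t,\ n_{ml}\Big)\in\R^{M+2}.
\]
For $i=1,\ldots,k$, we construct a row-stochastic matrix $\lambda^{(i)}$ with $i$ rows and
\begin{equation}\label{eq:balance}
 \sum_{m\le i}\sum_l\big(\lambda^{(i)}_{ml}-\lambda_l\big)V_{ml}=0 .
\end{equation}
To this end, append the row $(\lambda_l)_l$ to $\lambda^{(i-1)}$, where $\lambda^{(0)}$ is empty. The row-stochastic solutions of \eqref{eq:balance} that vanish wherever this matrix vanishes form a nonempty polytope. Let $\lambda^{(i)}$ be one of its vertices. As there are $i+M+2$ equations, it has at most $i+M+2$ nonzero entries. Hence all but at most $M+2$ of its rows are unit vectors, and these unit rows are never changed afterwards.

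Define $v^{(i)}:=\sum_l\lambda^{(i)}_{ml}u^l$ on $E_m$ for $m\le i$. Let $u$ arise from $v^{(k)}$ by modulation on the cells whose rows are not unit vectors. On every $E_m$, the control $u$ needs at most $\sum_l\lambda^{(k)}_{ml}n_{ml}$ rounds. By the last component of \eqref{eq:balance}, it thus belongs to $\UU(\omega^{P+k})$. The second to last component gives $(q,v^{(k)}-\bar u)=0$, and each modulation changes the scalar product by at most $2\Lambda^2/k^2$.

Finally, the first $M$ components show that $u-\bar u$ and $v^{(k)}-v^{(i)}$ have the same integral over $E_1\cup\ldots\cup E_i$. The latter function is nonzero on at most $M+2$ cells. Allowing for one incomplete cell, we obtain the bound on $\|u-\bar u\|_\star$.
\end{proof}

\begin{lemma}\label{lem:thin}
For $u\in\UU(\omega^P)$ and $s\in\N$ with $2s\le P$, there is $\tilde u\in\UU(\omega^{P-s})$ with
\[
 \|\tilde u-u\|_\star\le 8\Lambda/P,\qquad |(q,\tilde u-u)|\le 32\Lambda^2s/P^2 .
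\]
\end{lemma}

\begin{proof}
There are $\lfloor P/(2s)\rfloor\ge P/(4s)$ disjoint groups of $2s$ consecutive rounds. One of them covers an interval $E$ with $\mu(E)\le4s\Lambda/P$. Replace $u$ on $E$ by the control from Lemma~\ref{lem:pwm} with $r=s$.
\end{proof}

\begin{theorem}\label{thm:round}
Let $1\le Q\le P$ be integers. For every $\bar u\in\conv\UU(\omega^P)$, there is $u\in\UU(\omega^Q)$ such that
\begin{align*}
 \|u-\bar u\|_\star&\le(2M+14)\,\Lambda\,Q^{-2/3},\\
 |(q,u-\bar u)|&\le\Lambda^2\big((2M+68)\,Q^{-4/3}+32\,(P-Q)\,Q^{-2}\big).
\end{align*}
\end{theorem}

\begin{proof}
Set $k:=\lceil Q^{2/3}\rceil$ and $s:=P+k-Q\le2Q^{2/3}+P-Q$. If $s\le Q$, then $2s\le P+k$, and we apply Lemma~\ref{lem:splice} followed by Lemma~\ref{lem:thin}, the latter with $P+k$ in place of $P$. The second step causes errors of at most $8\Lambda/Q$ and $32\Lambda^2s/Q^2$, and the claim follows by addition. If $s>Q$, we apply Lemma~\ref{lem:pwm} to $\bar u$ with $E=[0,T]$ and $r=Q$. The errors are then at most $2\Lambda/Q$ and $2\Lambda^2/Q\le2\Lambda^2s/Q^2$.
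\end{proof}

\begin{corollary}\label{cor:upper}
If $\omega^Q\preceq x_1\cdots x_N$ with $Q\ge1$, then $\Gc_N\le C/Q$. If, in addition, $x_1\cdots x_N\preceq\omega^P$, then
\[
 \Gamma_N\le C\big(Q^{-4/3}+(P-Q)\,Q^{-2}\big).
\]
\end{corollary}

\begin{proof}
Take $q$ from \eqref{eq:taylor}. By Lemma~\ref{lem:pde}, $\Lambda$ is bounded uniformly in $\bar u\in\VV$ and $y_d\in\OO$, and
\begin{equation}\label{eq:upperexp}
 j(u)-j(\bar u)\le(q,u-\bar u)+C\|u-\bar u\|_\star^2 .
\end{equation}
The first claim now follows from Lemma~\ref{lem:pwm} and $\UU(\omega^Q)\subset\UU_N$. The second one follows from Theorem~\ref{thm:round}, since $\conv\UU_N\subset\conv\UU(\omega^P)$.
\end{proof}

\begin{remark}
The rounding scheme needs one adjoint state and a representation of $\bar u$ as a convex combination. For piecewise constant points of the extended formulation, such a representation is given in the proof of \cite[Theorem~6.3]{BMM26}. Theorem~\ref{thm:round} also applies to a single binary switch with at most $\sigma$ switchings, as in \cite{BGM24,SZ21}. With $Q=\lfloor\sigma/2\rfloor$, that feasible set lies between $\UU(1^Q)$ and $\UU(1^{Q+1})$, so its gap for the objective $j$ is $O(\sigma^{-4/3})$.
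\end{remark}

\section{Lower Bounds from Weighted Alignments}\label{sec:lower}

\subsection{Construction of Desired States}

We construct instances whose relaxed solution contains a singular arc followed by pulses of prescribed lengths. A step control is penalized both for spending few pulses on the arc and for omitting any of the later pulses.

\begin{lemma}\label{lem:instance}
There are $i_0\ge2$ and $c>0$ with the following property. For every $N\ge i_0$ and all $d_{i_0},\ldots,d_N\ge0$ with $\sum_id_i\le1$, there exist $y_d\in\OO$ and $\bar u\in\conv\UU_N$ such that every step control $u$, with $\word(u)=a_1\cdots a_p$ say, satisfies
\begin{equation}\label{eq:instance}
 j(u)-j(\bar u)\ge c\Big(\frac1{(\nu+1)^2}+\sum_{i\in\{i_0,\ldots,N\}\setminus\MM}d_i^2\Big)
\end{equation}
for some $\nu\in\{0,\ldots,p\}$ and some $\MM\subset\{i_0,\ldots,N\}$ with $(x_i)_{i\in\MM}\preceq a_{\nu+1}\cdots a_p$.
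\end{lemma}

\begin{proof}
\emph{Step 1: Prescribing the gradient.}
Fix $y_d^0\in\OO$ and a minimizer $v$ of the associated objective over the weakly compact set $\VV$. Put $q^0:=S^*(Sv-y_d^0)$. For $\bar u\in\VV$ and $q\in H^1_T$, the desired state
\begin{equation}\label{eq:yd}
 y_d:=y_d^0+S(\bar u-v)-R(q-q^0)
\end{equation}
satisfies $S^*(S\bar u-y_d)=q$. By Lemma~\ref{lem:pde}, there is $\eta>0$ such that $y_d\in\OO$ whenever $\|\bar u-v\|_\star<\eta$ and $\|q-q^0\|_{H^1_T}<\eta$.

\smallskip
\emph{Step 2: An initial part with finitely many pulses.}
Set $q^0_0:=0$ and $r_a:=q^0_a-\min_{0\le b\le M}q^0_b\ge0$ for $a=0,\ldots,M$. The variational inequality for $v$ yields $r_av_a=0$ a.e.\ for all $a$. The functions $r_a^\varepsilon:=\max\{r_a-\varepsilon,0\}$ converge to $r_a$ in $H^1(0,T)$ as $\varepsilon\searrow0$, because $(r_a-r_a^\varepsilon)'=r_a'\chi_{\{0<r_a\le\varepsilon\}}$. Fix $\varepsilon>0$ such that $(r_a^\varepsilon-r_0^\varepsilon)_{a=1}^M$ has distance less than $\eta/2$ from $q^0$. Since $r_a(T)=0$, we can then fix $\delta\in(0,T/3)$ with
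\[
 r_a^\varepsilon=0\ \text{ on }[T-3\delta,T]\ \text{ for all }a,\qquad 6\delta<\eta,\qquad \sqrt{2M\delta}<\eta/2 .
\]
Divide $[0,T-3\delta]$ into finitely many cells of length less than $\eta/2$ on which every $r_a$ oscillates by at most $\varepsilon$. On each cell, let $\bar u$ be the modulation of $v$, and set $\rho_a:=r_a^\varepsilon$. If $\bar u$ uses the value $e_a$ on a cell, then $r_a$ vanishes somewhere in this cell, so $\rho_a$ vanishes on all of it. By Assumption~\ref{assu:sources}, there is $i_0\ge2$ such that the word of this part of $\bar u$ is a subsequence of $x_1\cdots x_{i_0-2}$. None of these choices depends on $N$ or on the $d_i$.

\smallskip
\emph{Step 3: The singular arc and the prescribed pulses.}
On $G:=(T-3\delta,T-2\delta)$, set $\bar u:=\frac12e_{x_{i_0-1}}$. Starting at $T-2\delta$, place consecutive intervals $E^0_{i_0},E^1_{i_0},\ldots,E^0_N,E^1_N$ with $|E_i^0|=|E_i^1|=\delta d_i$. Let $\bar u:=e_{x_i}$ on $E_i^1$ and $\bar u:=e_0$ on the rest of $(T-2\delta,T)$. Replacing $\bar u$ on $G$ by $e_0$ or by $e_{x_{i_0-1}}$ gives two elements of $\UU_N$ with mean $\bar u$.

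If $E$ is one of the intervals $E_i^0,E_i^1$ and $\bar u\ne e_a$ on $E$, set $\rho_a(t):=\dist(t,\partial E)$ for $t\in E$. In all other cases, set $\rho_a(t):=0$ for $t\ge T-3\delta$. Let $q_a:=\rho_a-\rho_0$. Then $q\in H^1_T$, and $|q_a'|\le1$ on $(T-2\delta,T)$. The choices in Step~2 therefore ensure that \eqref{eq:yd} defines an element of $\OO$. Since $\rho_a\bar u_a=0$ for all $a$, formula \eqref{eq:taylor} becomes
\begin{equation}\label{eq:penalty}
 j(u)-j(\bar u)=\sum_{a=0}^M\int_0^T\rho_au_a\,\d t+\tfrac12\|S(u-\bar u)\|_\YY^2 .
\end{equation}

\smallskip
\emph{Step 4: Estimate for a step control.}
Let $\nu$ be the number of pulses of $u$ that start no later than $T-2\delta$. Let $\MM$ be the set of those $i$ for which $u=e_0$ on a part of $E_i^0$ and $u=e_{x_i}$ on a part of $E_i^1$, both of positive length. For $i\in\MM$, a pulse with letter $x_i$ starts strictly between the left end of $E_i^0$ and the right end of $E_i^1$. This gives $(x_i)_{i\in\MM}\preceq a_{\nu+1}\cdots a_p$. For $i\notin\MM$, one of the two intervals contributes $(\delta d_i)^2/4$ to the first term in \eqref{eq:penalty}.

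Furthermore, $u$ has at most $2\nu$ jumps in $G$. They divide $G$ into intervals on which the component $x_{i_0-1}$ of $\II(u-\bar u)$ is affine with slope $\pm\frac12$. On an interval of length $b$, the square of such a function has integral at least $b^3/48$. By convexity of $b\mapsto b^3$,
\begin{equation}\label{eq:arc}
 \|\II(u-\bar u)\|_{L^2}^2\ge\frac{\delta^3}{48\,(2\nu+1)^2}.
\end{equation}
Together with \eqref{eq:normeq}, this proves \eqref{eq:instance}.
\end{proof}

\begin{remark}\label{rem:hausdorff}
The constant control $\bar u=\frac12e_{x_1}$ belongs to $\conv\UU_N$. The argument for \eqref{eq:arc} shows $\|S(u-\bar u)\|_\YY\ge c/N$ for all $u\in\UU_N$. Hence no rate better than $N^{-1}$ can be derived from a uniform approximation of the states and the Lipschitz continuity of the objective.
\end{remark}

\subsection{Reduction to a Path Problem}

A control that spends additional pulses on the singular arc has to realize the later pulses by letters further to the right in $x$. The following notion keeps track of this displacement.

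\begin{definition}
A \emph{path} is a finite sequence of states $(i,s)\in\N\times\N_0$, with \emph{position} $i$ and \emph{shift} $s$, in which each step has one of three forms:
\begin{align*}
 &\text{match:}&&(i,s)\to(i+1,s),\quad\text{allowed only if }x_i=x_{i+s},\\
 &\text{skip:}&&(i,s)\to(i,s+1),\\
 &\text{drop:}&&(i,s)\to(i+1,s-1).
\end{align*}
A match or drop from position $i$ is said to \emph{read} $i$. A \emph{weight} is a finitely supported map $w:\N\to[0,\infty)$, and its \emph{size} is $\sigma(w):=\sum_i\sqrt{w_i}$. The \emph{cost} of a path is the sum of $w_i$ over all positions read by a drop. A \emph{descent} is a path that starts at position $i_0$ with positive shift and ends as soon as the shift is zero, at a position not exceeding $N+1$.
\end{definition}

The cost is linear in $w$, while the size is subadditive and satisfies $\sigma(\lambda w)=\sqrt\lambda\,\sigma(w)$. The sum $i+s$ never decreases along a path. In particular, all shifts of a descent are at most $N$.

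\begin{theorem}\label{thm:reduction}
Let $N\ge i_0$ and $h\in\N$. Let $w\ne0$ be a weight for which every descent with initial shift at least $h$ has cost at least $1$. Then
\[
 \Gamma_N\ge c\,\min\{h^{-2},\sigma(w)^{-2}\},
\]
where $c>0$ is independent of $N$, $h$, and $w$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:instance} with $d_i:=\sqrt{w_i}/\sigma(w)$, and let $u\in\UU_N$. If $\nu+1<i_0+h$, then $\nu+1\le i_0h$, and the first term in \eqref{eq:instance} suffices.

Otherwise, note that $a_1\cdots a_p\preceq x_1\cdots x_N$ implies $\nu\le N$ and $a_{\nu+1}\cdots a_p\preceq x_{\nu+1}\cdots x_N$. Hence there is a strictly increasing map $g:\MM\to\{\nu+1,\ldots,N\}$ with $x_{g(i)}=x_i$. Start a path at $(i_0,\nu+1-i_0)$. At a position $i\notin\MM$, drop. At a position $i\in\MM$, skip until $i+s=g(i)$, and then match. This is possible because drops leave $i+s$ unchanged. As $i+s\le N+1$ throughout, the shift reaches zero at position $N+1$ at the latest. Stopping at its first zero, we obtain a descent with initial shift at least $h$ that drops only positions outside $\MM$. The sum in \eqref{eq:instance} is therefore at least $\sigma(w)^{-2}$.
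\end{proof}

\begin{corollary}\label{cor:lower}
For every mode sequence and all large $N$, we have $\Gamma_N\ge c\,N^{-4/3}$ and $\Gc_N\ge c\,N^{-1}$.
\end{corollary}

\begin{proof}
Take $h:=\lceil N^{2/3}\rceil$ and $w_i:=1/h$ for $i\le N$. A descent with initial shift at least $h$ has at least $h$ drops, and $\sigma(w)^2=N^2/h\le N^{4/3}$. For the second claim, use Lemma~\ref{lem:instance} with $2N$ in place of $N$ and $d_i:=1/(2N)$. Then $\bar u\in\VV$, while every $u\in\UU_N$ has $|\MM|\le N$. Thus the sum in \eqref{eq:instance} is at least $(N-i_0)/(2N)^2$.
\end{proof}

Since $\OO$ is arbitrary, the exponents found below are also attained by desired states that do not depend on $N$.

\begin{lemma}\label{lem:baire}
Suppose that $\Gamma_N=N^{-\gamma+o(1)}$ for every $\OO$. Then all $y_d$ in a dense $G_\delta$-subset of $\YY$ satisfy
\[
 \limsup_{N\to\infty}\frac{\log\gap_N(y_d)}{\log N}=-\gamma .
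\]
\end{lemma}

\begin{proof}
The inequality ``$\le$'' holds for every $y_d$. Both infima defining $\gap_N$ are locally Lipschitz continuous in $y_d$. Hence, for each $m\in\N$, the set of all $y_d$ with $\gap_N(y_d)>N^{-\gamma-1/m}$ for some $N\ge m$ is open. It meets every $\OO$, and Baire's theorem applies.
\end{proof}

\section{Periodic and Randomly Perturbed Mode Sequences}\label{sec:periodic}

Let $\omega$ be a word of length $m$ containing all letters, and let $D_N$ be the number of positions $i\le N$ at which $x$ differs from $\omega\omega\cdots$. Cut $x_1\cdots x_N$ into blocks of length $m$, the last of which may be shorter. At least $\lfloor N/m\rfloor-D_N$ blocks equal $\omega$, and a block with $d$ defects is a subsequence of $\omega^{2d+1}$. If $D_N=o(N)$, we may thus apply Corollary~\ref{cor:upper} with $Q=\lfloor N/m\rfloor-D_N$ and $P=\lceil N/m\rceil+2D_N$. For large $N$, this gives
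\begin{equation}\label{eq:defects}
 \Gc_N\le C\,N^{-1},\qquad \Gamma_N\le C\big(N^{-4/3}+D_N\,N^{-2}\big).
\end{equation}
Combining \eqref{eq:defects} with Corollary~\ref{cor:lower} proves our first main result.

\begin{theorem}\label{thm:periodic}
If $x$ is periodic or, more generally, if $D_N=O(N^{2/3})$, then
\[
 \Gamma_N\asymp N^{-4/3}\qquad\text{and}\qquad\Gc_N\asymp N^{-1}.
\]
\end{theorem}

The next theorem shows that the threshold $N^{2/3}$ is sharp and that all exponents in $[1,4/3]$ occur. The case $\theta=1$ is that of a uniformly random binary sequence.

\begin{theorem}\label{thm:random}
Let $M=2$ and $\theta\in(0,1]$. Let $x$ arise from $1212\cdots$ by changing the $i$-th letter with probability $\frac12i^{\theta-1}$, independently for all $i$. Then, almost surely, for every $\OO$,
\[
 \Gamma_N\asymp N^{-4/3}+N^{\theta-2}\qquad\text{and}\qquad\Gc_N\asymp N^{-1}.
\]
\end{theorem}

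\begin{proof}
By the strong law of large numbers, $D_N=\mathbb E D_N+o(N^\theta)$ almost surely, and $\mathbb ED_N\asymp N^\theta$. For $\theta<1$, the upper bounds follow from \eqref{eq:defects}. For $\theta=1$, asymptotically a quarter of the pairs $x_{2i-1}x_{2i}$ equal $12$, and the first part of Corollary~\ref{cor:upper} applies. In view of Corollary~\ref{cor:lower}, it remains to prove $\Gamma_N\ge cN^{\theta-2}$. As there are only countably many values of $i_0$, we may regard $i_0$ as fixed.

Consider a descent that ends at $(L+1,0)$ and has at most $b$ drops, where $0<b\le L$. Its matches define an increasing bijection $i\mapsto i+s>i$ between two subsets of $\{i_0,\ldots,L\}$, each of which omits at most $b$ elements. The word $x_1\cdots x_L$ is determined by these two subsets and by its letters outside the second one, since every other letter is a copy of an earlier one. Using $\sum_{k\le b}\binom Lk\le(\mathrm eL/b)^b$, we see that at most $2^{i_0+b}(\mathrm eL/b)^{2b}$ words of length $L$ admit such a descent.

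The expected number of changed letters in $(L/2,L]$ is at least $L^\theta/4$. Almost surely, their actual number is therefore at least $L^\theta/5$ for all large $L$. A fixed word with this property occurs with probability at most $\pi^{L^\theta/5}$, where $\pi:=\frac12(L/2)^{\theta-1}\le\frac12$. Choose $b:=\varepsilon L^\theta$ with $\varepsilon<1/10$, and note that $L/b\le1/(\varepsilon\pi)$. The probability that $x_1\cdots x_L$ has this property and admits a descent as above is at most
\[
 2^{i_0}\Big(2^\varepsilon(\mathrm e/\varepsilon)^{2\varepsilon}\pi^{1/5-2\varepsilon}\Big)^{L^\theta}
 \le2^{i_0}\Big((\mathrm e/\varepsilon)^{2\varepsilon}\,2^{3\varepsilon-1/5}\Big)^{L^\theta}.
\]
For small $\varepsilon$, this is summable over $L$. Moreover, every descent has at least one drop. By the Borel--Cantelli lemma, there is thus almost surely an $\varepsilon'>0$ such that, for every $L$, all descents ending at $(L+1,0)$ have at least $\varepsilon'L^\theta$ drops. Theorem~\ref{thm:reduction} now applies with $h=1$ and $w_i:=i^{-\theta}/\varepsilon'$ for $i\le N$, and $\sigma(w)\le CN^{1-\theta/2}$.
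\end{proof}

\section{Hierarchical Mode Sequences}\label{sec:hier}

Sturmian sequences agree with some of their shifts at almost all positions, so that there are long descents with few drops. We will therefore concentrate the weight around the rare mismatches, on all scales at once. Throughout this section, $M=2$.

\begin{definition}\label{def:hier}
The sequence $x$ is \emph{hierarchical} if there are a \emph{level} $\ell(s)\in\{1,2,4,\ldots\}$ for each $s\in\N$, sets $Z_\ell\subset\N$, and integers $K_\ell=\ell^{o(1)}$ such that, with $\ell(0):=\infty$, the following holds for every power of two $\ell$:
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item\label{H1} Distinct shifts $s,s'\in\N_0$ of level at least $\ell$ satisfy $|s-s'|\ge\ell/K_\ell$.
\item\label{H2} Any $\ell$ consecutive positions contain at most $K_\ell$ elements of $Z_\ell$.
\item\label{H3} If $\ell(s)=\ell$, then any $K_\ell\,\ell$ consecutive positions contain some $i\in Z_\ell$ with $x_i\ne x_{i+s}$.
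\end{enumerate}
\end{definition}

Thus good shifts are far apart, and their mismatches can be found in a sparse set that depends only on the level. Appendix~\ref{app:examples} shows that the Thue--Morse sequence is hierarchical, and that so is \eqref{eq:sturm} for almost every $\alpha$ and for every algebraic irrational $\alpha$.

Let $x$ be hierarchical and fix $N$. In what follows, $\ell$, $r$, and $L$ denote powers of two not exceeding $N^2$. Choose an integer $K=N^{o(1)}$ with $K\ge\max\{256,\log_2N^2\}$ and $K\ge K_\ell$ for all such $\ell$. Then \ref{H1}--\ref{H3} hold with $K$ in place of $K_\ell$.

A path is \emph{$L$-confined} if it visits at most $L$ shifts, all of level less than $L$. These shifts form an interval $J$ of integers, and \ref{H1} gives
\begin{equation}\label{eq:levels}
 \sum_{s\in J}\ell(s)\le\sum_{\ell<L}\ell\,(1+KL/\ell)\le2K^2L .
\end{equation}
A \emph{window} is a set $W=\{a,\ldots,b-1\}\subset\N$, and a path \emph{crosses} $W$ if it leads from position $a$ to position $b$. An \emph{$L$-barrier} on $W$ is a weight for which every $L$-confined path crossing $W$ has cost at least $1$. It is then an $L$-barrier on every larger window, too. For $\beta\in[\frac12,1]$ and $\Theta\in\N$, we consider the statement
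\[
 \mathrm B(\beta,\Theta):\quad
 \text{for all $L$, each window of length $\Theta L$ has an $L$-barrier of size at most $\Theta L^\beta$.}
\]
We start from $\beta=1$ and drive $\beta$ towards $1/2$.

\begin{lemma}\label{lem:base}
The statement $\mathrm B(1,K^4)$ holds.
\end{lemma}

\begin{proof}
An $L$-confined path without drops never returns to a shift it has left. By \ref{H3}, it has fewer than $K\ell(s)$ matches at the shift $s$. By \eqref{eq:levels}, it thus reads fewer than $2K^3L\le K^4L$ positions. Hence the characteristic function of a window of length $K^4L$ is an $L$-barrier.
\end{proof}

Barriers can be combined so that it becomes expensive to bypass a single position.

\begin{lemma}\label{lem:trap}
Assume $\mathrm B(\beta,\Theta)$. For every position $i$ and every $r$, there is a weight $w^{i,r}$ of size at most $K\Theta r^\beta$ with the following property. Let a path begin and end at the same shift $s$ with $\ell(s)\ge r$, and let all its shifts differ from $s$ by less than $r/K$. If it reads $i$ by a step other than a match from $(i,s)$, then its cost is at least $1$.
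\end{lemma}

\begin{proof}
For each $L\le r$, take $L$-barriers of size at most $\Theta L^\beta$ on the windows
\[
 \{i-\Theta L,\ldots,i-1\}\qquad\text{and}\qquad\{i+1,\ldots,i+\Theta L\},
\]
omitting the first one if it is not contained in $\N$. Add the constant weight $2K/L$ on $U_L:=\N\cap[i-\Theta L,i+\Theta L]$. Let $w^{i,r}$ be the sum of these weights over all $L\le r$. Since $\beta\ge1/2$ and $K\ge256$,
\[
 \sigma(w^{i,r})\le\sum_{L\le r}\big(2+3\sqrt{2K}\big)\Theta L^\beta\le\tfrac72\big(2+3\sqrt{2K}\big)\Theta r^\beta\le K\Theta r^\beta .
\]

Consider a path as in the statement. The step reading $i$ belongs to an excursion from $s$, that is, to a subpath whose two end states have the shift $s$, while its interior states exist and all lie on one side of $s$. Let $h\ge1$ be the largest distance from $s$ on this excursion. Then the excursion contains at least $h$ drops. Choose $L$ with $Kh<L\le2Kh$. From $Kh<r$, we get $L\le r\le\ell(s)$. By \ref{H1}, all interior shifts have level less than $L$, so the interior of the excursion is $L$-confined.

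If the excursion reads only positions in $U_L$, its cost is at least $2Kh/L\ge1$. Otherwise, it reads both $i$ and a position beyond one of the two windows. Then a part of its interior crosses this window, and the barrier yields the claim.
\end{proof}

\begin{lemma}\label{lem:boot}
The statement $\mathrm B(\beta,\Theta)$ implies $\mathrm B\big(1-\frac1{4\beta},K^7\Theta^2\big)$.
\end{lemma}

\begin{proof}
\emph{Step 1: Definition and size of the weight.}
Given $L$, let $r\le L$ be the largest power of two with $r^\beta\le\sqrt L$. It suffices to construct a barrier on a window $W$ of length $K^4\Theta L$. Divide $W$ into $K^4L/r$ subwindows of length $\Theta r$, and let $w$ be the sum of
\begin{enumerate}[label=(\roman*)]
\item the constant weight $K/r$ on $W$,
\item for each subwindow, $r/L$ times an $r$-barrier of size at most $\Theta r^\beta$ on it,
\item the weights $(\ell/L)\,w^{i,r}$ for all $r\le\ell<L$ and $i\in Z_\ell\cap W$.
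\end{enumerate}
By \ref{H2}, we have $|Z_\ell\cap W|\le K^5\Theta L/\ell$. Using $r^\beta\le\sqrt L$ and $r>\frac12L^{1/(2\beta)}$, we find
\begin{align*}
 \sigma(w)&\le K^4\Theta L\sqrt{K/r}+K^4\Theta\sqrt{L/r}\;r^\beta+K^6\Theta^2r^\beta\sum_{\ell\ge r}\sqrt{L/\ell}\\
 &\le6K^6\Theta^2L/\sqrt r\le K^7\Theta^2L^{1-1/(4\beta)} .
\end{align*}
Suppose now that an $L$-confined path crosses $W$ at a cost less than $1$. By (i), it has fewer than $r/K$ drops. The number of skips exceeds that of drops by less than $L$, so the shift changes at most $2L$ times.

\smallskip
\emph{Step 2: Positions read near shifts of high level.}
Call a visited shift \emph{high} if its level is at least $r$. By \ref{H1}, there are at most $1+KL/r\le2KL/r$ high shifts. For each of them, consider the subpath from the first to the last visit of this shift $s$, and let $W_s$ be the interval of positions it reads. Reaching a distance $h$ from $s$ and returning requires $h$ drops. Hence the subpath stays at a distance less than $r/K$ from $s$, and by \ref{H1} it visits no other high shift. Consequently, the sets $W_s$ are pairwise disjoint.

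By \ref{H3}, the interval $W_s$ contains at least $\lfloor|W_s|/(K\ell(s))\rfloor$ positions $i\in Z_{\ell(s)}$ with $x_i\ne x_{i+s}$. Lemma~\ref{lem:trap} applies to each of them, so the corresponding summand in (iii) contributes at least $\ell(s)/L$ to the cost. No summand is counted twice. Therefore $\sum_s(|W_s|/K-\ell(s))<L$, and \eqref{eq:levels} gives
\begin{equation}\label{eq:high}
 \sum_{s\text{ high}}|W_s|\le3K^3L .
\end{equation}

\smallskip
\emph{Step 3: Counting the subwindows.}
Split the path into $K^4L/r$ consecutive pieces, each crossing one subwindow. Every piece is of at least one of the following types.
\begin{enumerate}[label=(\alph*)]
\item It is $r$-confined. By (ii), it then costs at least $r/L$, so there are fewer than $L/r$ such pieces.
\item It visits more than $r$ shifts. It then changes the shift at least $r$ times, so there are at most $2L/r$ such pieces.
\item It contains the first or the last visit of a high shift. A state lies in at most two pieces, so there are at most $8KL/r$ such pieces.
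\item It visits a high shift $s$, but contains neither its first nor its last visit. Its subwindow then lies in $W_s$. By \eqref{eq:high}, there are at most $3K^3L/r$ such pieces.
\end{enumerate}
Since $3+8K+3K^3<K^4$, this is a contradiction. Thus $w$ is an $L$-barrier.
\end{proof}

\begin{theorem}\label{thm:hier}
If $x$ is hierarchical, then
\[
 \Gamma_N=N^{-1-o(1)}\qquad\text{and}\qquad\Gc_N\asymp N^{-1}.
\]
In particular, this holds for the Thue--Morse sequence, and it holds for \eqref{eq:sturm} with arbitrary $\varrho$ for almost every $\alpha$ and for every algebraic irrational $\alpha$.
\end{theorem}

\begin{proof}
By \ref{H3} for $s=1$, the runs of equal letters in $x$ have bounded length. Hence $(12)^{\lfloor cN\rfloor}\preceq x_1\cdots x_N$, and Corollaries~\ref{cor:upper} and~\ref{cor:lower} give $\Gamma_N\le\Gc_N\asymp N^{-1}$.

For the lower bound, fix $m\in\N$. Lemma~\ref{lem:base} and $m$ applications of Lemma~\ref{lem:boot} yield $\mathrm B(\beta_m,\Theta_m)$ with
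\[
 \beta_m=\frac12+\frac1{2(m+1)},\qquad \Theta_m=K^{11\cdot2^m-7}=N^{o(1)} .
\]
Choose $r$ with $KN<r\le2KN$, which is at most $N^2$ for large $N$. Any descent can be preceded by skips so that it starts at $(i_0,0)$, without changing its cost. The resulting path begins and ends at the shift $0$, all its shifts are at most $N<r/K$, and it reads $i_0$ from a positive shift. By Lemma~\ref{lem:trap}, its cost with respect to $w^{i_0,r}$ is at least $1$. Theorem~\ref{thm:reduction} with $h=1$ now gives
\[
 \Gamma_N\ge c\,\big(K\Theta_mr^{\beta_m}\big)^{-2}\ge N^{-1-\frac1{m+1}-o(1)} .
\]
As $m$ was arbitrary, the rate follows. The examples are covered by Lemmas~\ref{lem:tm} and~\ref{lem:sturm}.
\end{proof}

\begin{remark}
We do not know whether the term $o(1)$ can be removed. Theorem~\ref{thm:hier} also leaves open the irrational slopes that violate \eqref{eq:dioph} below, such as Liouville numbers.
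\end{remark}

\appendix

\section{Examples of hierarchical sequences}\label{app:examples}

\begin{lemma}\label{lem:tm}
Let $t_k\in\{0,1\}$ be the parity of the binary digit sum of $k\in\N_0$. The Thue--Morse sequence $x_i:=1+t_{i-1}$ is hierarchical.
\end{lemma}

\begin{proof}
Let $\ell(s)$ be the largest power of two dividing $s$, and set $Z_\ell:=1+\ell\N_0$ and $K_\ell:=5$. Conditions \ref{H1} and \ref{H2} are clear. Let $s=\ell s'$ with $s'$ odd. Since $t_{\ell k}=t_k$, the position $i=1+\ell k$ satisfies $x_i\ne x_{i+s}$ if and only if $t_k\ne t_{k+s'}$. Now $t_{4m+1}=t_{4m+2}$, whereas $t_{4m+1+s'}\ne t_{4m+2+s'}$ because $4m+1+s'$ is even. Thus $k=4m+1$ or $k=4m+2$ gives a mismatch, and any five consecutive values of $k$ contain such a pair.
\end{proof}

Let $\|\xi\|$ denote the distance of $\xi\in\R$ from the nearest integer. We impose the condition
\begin{equation}\label{eq:dioph}
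 \forall\,\varepsilon>0\ \ \exists\,c_\varepsilon>0:\qquad\|s\alpha\|\ge c_\varepsilon\,s^{-1-\varepsilon}\quad\forall\,s\in\N .
\end{equation}
It holds for almost every $\alpha$ by the Borel--Cantelli lemma, and for every algebraic irrational $\alpha$ by Roth's theorem \cite{Rot55}.

\begin{lemma}\label{lem:sturm}
If $\alpha$ satisfies \eqref{eq:dioph}, then the sequence \eqref{eq:sturm} is hierarchical.
\end{lemma}

\begin{proof}
Regard $\xi_i:=i\alpha+\varrho$ as a point of $\R/\mathbb Z$. Then $x_i=2$ if and only if $\xi_i\in[0,\alpha)$. Set $\kappa:=\min\{\alpha,1-\alpha\}$ and define $\ell(s)$ by $1/(2\ell(s))<\|s\alpha\|\le1/\ell(s)$. Let $Z_\ell:=\{i:\|\xi_i\|\le1/\ell\}$ if $\ell\ge1/\kappa$, and $Z_\ell:=\N$ for the finitely many smaller $\ell$.

The difference $d$ of two distinct shifts of level at least $\ell$ satisfies $\|d\alpha\|\le2/\ell$. The same is true for two distinct elements of $Z_\ell$ if $\ell\ge1/\kappa$. By \eqref{eq:dioph}, we get $|d|\ge\ell^{1-o(1)}$, which proves \ref{H1} and \ref{H2}.

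For \ref{H3}, let $\ell(s)=\ell$ and $s\alpha\equiv\eta$ modulo $1$ with $|\eta|=\|s\alpha\|$. If $|\eta|\le\kappa$, then $x_i\ne x_{i+s}$ and $i\in Z_\ell$ whenever $\xi_i$ lies strictly between $0$ and $-\eta$. If $|\eta|>\kappa$, then $Z_\ell=\N$, and the shorter of the arcs $[0,\alpha)$ and $[\alpha,1)$ is disjoint from its translate by $\eta$. Every $\xi_i$ in this arc then gives a mismatch. In both cases, it suffices that $\xi_i$ hits a certain arc of length at least $\kappa/\ell$.

For $Q\in\N$, Dirichlet's theorem provides coprime integers $a$ and $1\le b\le Q$ with $|b\alpha-a|\le1/Q$, and \eqref{eq:dioph} implies $b\ge Q^{1-o(1)}$. Any $b$ consecutive points $\xi_i$ differ by at most $1/b$ from $b$ equally spaced points, so they hit every arc longer than $3/b$. Hence $\ell^{1+o(1)}$ consecutive positions suffice.
\end{proof}

\section{Upper bounds for a semilinear equation}

Theorem~\ref{thm:round} requires neither optimality of $\bar u$ nor convexity of $j$. It therefore also applies to nonlinearities such as $\sin$ and $\arctan$, which are discussed in \cite[Remark~4.8]{BMM26}.

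\begin{lemma}
Let $\Omega\subset\R^d$, $d\le3$, be a bounded domain, $H=L^2(\Omega)$, and let $A$ be the negative Dirichlet Laplacian. Add the term $f(y)$ to the left hand side of \eqref{eq:state}, where $y_0\in H$ and $f:\R\to\R$ has a bounded and Lipschitz continuous derivative. Then Corollary~\ref{cor:upper} remains valid. In particular, $\Gamma_N=O(N^{-4/3})$ for periodic $x$.
\end{lemma}

\begin{proof}
It suffices to verify \eqref{eq:upperexp} with a function $q$ that is independent of $u$ and bounded in $H^1_T$, uniformly in $\bar u\in\VV$ and $y_d\in\OO$. Let $y$ and $\bar y$ be the states of $u,\bar u\in\VV$, and let $S$ still denote the linear solution operator. From $Sv=(S\II v)'$ and the maximal $L^4$-regularity of $A$, we obtain $\|Sv\|_{L^4(0,T;H)}\le C\|v\|_\star$. The function $\zeta:=y-\bar y-S(u-\bar u)$ solves $\zeta'+A\zeta=f(\bar y)-f(y)$ with $\zeta(0)=0$. Gronwall's lemma thus gives
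\[
 \|y-\bar y\|_{L^4(0,T;H)}\le C\|u-\bar u\|_\star .
\]
Let $p$ solve $-p'+Ap+f'(\bar y)p=\bar y-y_d$ with $p(T)=0$, and set $q_a:=(p,\phi_a)_H$. As $f'$ is bounded, $p$ is uniformly bounded in $H^1(0,T;H)\cap L^2(0,T;D(A))$. Moreover, $D(A)$ embeds into $L^\infty(\Omega)$ since $d\le3$. Integration by parts yields
\[
 j(u)-j(\bar u)=(q,u-\bar u)+\tfrac12\|y-\bar y\|_\YY^2-\big(p,\,f(y)-f(\bar y)-f'(\bar y)(y-\bar y)\big).
\]
The modulus of the last term is at most $C\|p\|_{L^2(0,T;L^\infty(\Omega))}\|y-\bar y\|_{L^4(0,T;H)}^2$, and \eqref{eq:upperexp} follows.
\end{proof}

\end{document}
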